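# Shared Adversarial Training against Universal Perturbations: Sharp Batch and Sample Sizes Through its Continuous-time Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared adversarial training defends against universal perturbations by attacking several examples with one common perturbation. This paper determines how many examples must share a perturbation, and how many are needed in total. Let $d$ be the VC dimension of the model class, and $k$ the largest VC dimension of the perturbed copies of a single model. We analyze an averaged form of shared training through its continuous-time limit. With mini-batches of size $B$, in which groups of $s$ examples share a perturbation, its worst-case excess risk is of exact order $\sqrt{k/s}+\sqrt{d/B}$. This yields the minimax rate $\sqrt{(d+k)/n}$ for $n$ examples. Earlier bounds involve a joint VC dimension that is unbounded already for $d=k=1$, so the result answers the question on improper learning left open by Montasser, Shao and Abbe. We also prove that averaging and randomized prediction are both necessary.

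## 1 Introduction

A classifier can be broken by a perturbation that does not depend on the input. One small vector [16], or one printed patch [6], can be computed in advance and then causes errors on most images. Such perturbations are called universal.

Ordinary adversarial training [11] guards against a separate perturbation of each input. That adversary is much stronger, and may defeat every model even when a nearly perfect defense against universal perturbations exists. Mummadi, Brox and Metzen [17] therefore proposed shared adversarial training. They cut each mini-batch into heaps of $s$ examples and give each heap one perturbation. The resulting objective bounds the universal risk from above, and the *sharedness* $s$ is tuned by experiment. A related method keeps one perturbation throughout training [19].

On the theoretical side, Montasser, Shao and Abbe [15] study learning under the worst of a family of input transformations, which includes universal perturbations. They prove that the empirical min-max rule has excess risk $O(\sqrt{D/n})$, where $D$ is the VC dimension of all compositions of a model with a perturbation. They show that proper learners cannot avoid $D$ in general, and leave open whether improper learners can.

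Two questions follow. How large must the sharedness and the batch be? And must the learner pay for the joint complexity of models and perturbations, or only for each player's own complexity?

**Our work.** We answer both questions up to absolute constants. Let $d$ measure the models with the perturbation fixed, and $k$ the perturbations with the model fixed. For excess risk $\alpha$:

- Averaged shared training succeeds with sharedness of order $k/\alpha^2$ and with batch and sample sizes of order $(d+k)/\alpha^2$ (Theorem 2).
- The sharedness and batch size cannot be reduced, and no learner can use fewer examples (Theorem 3).
- A learner that averages only $2^{d-1}$ models can fail completely at any sample size (Theorem 4).
- The averaged predictor is randomized. Its majority vote loses a factor 2, and no deterministic predictor can guarantee a smaller factor (Theorem 5).

These are statistical results: the min-max problem on a mini-batch is handed to a solver whose cost is not analyzed. The upper bounds hold for every perturbation family. The lower bounds in Theorems 3(b) and 4 use additive perturbations, while those in Theorems 3(a) and 5 use the general families of [15].

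**Related works.** In sharing a perturbation within a mini-batch, we follow Gu, Guo and Li [7]. They study adversarial training with one perturbation per mini-batch, compute its expected one-step increment, and read its robustness off the continuous-time dynamic. For a smooth loss $\mathcal L$, with $K$ ascent steps of size $\eta$, the adversary adds to their potential the terms

$$\frac{K\eta}{2}\,\|\mathbb E\nabla_x\mathcal L\|^2+\frac{K\eta}{2B}\operatorname{tr}\operatorname{Var}(\nabla_x\mathcal L).$$

They do not consider universal perturbations. However, the first term, which comes from pairs of distinct examples, measures sensitivity to a common perturbation. The second comes from using the same example in both loops, and vanishes as $B$ grows. We separate reused from distinct examples in the drift without any expansion. Passing to the drift is essential here, since it is robust even when the individual updates are not.

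The limit predictor is a form of bagging [5], which is optimal for realizable PAC learning [9]. For per-example attacks, the need for improper learning is due to [14], and Theorem 4 builds on the hidden-support constructions of [14, 15]. The preprint [13], cited here from memory, bags robust empirical risk minimizers against per-example attacks, with the number of models governed by the dual VC dimension. Guarantees for per-example attacks do not imply ours, because their benchmark can be far above the best universal risk.

The difference between generalizing for each fixed adversary and for the worst one is familiar in stochastic saddle-point problems [21, 18]. Computational obstacles to derandomizing predictors over several distributions appear in [10]. The obstacle in Theorem 5 is statistical, and its proof adapts a minimal-set argument of Austrin, Guruswami and Håstad [3].

**Organization.** Section 2 sets up the problem. Section 3 derives the continuous-time dynamic and bounds its risk. Section 4 compares it with other learners. Section 5 returns to the question of [15], and Section 6 contains the proofs.

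**Notations.**

- $[m]=\{1,\dots,m\}$, and $C,c,C_0$ are positive absolute constants.
- $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs.
- Learners and suprema are assumed measurable, which is automatic when the clean input space is countable.

## 2 Problem Setting

Let $\mathcal X$ be the set of clean inputs and $\mathcal W$ the set of perturbed inputs. Each $\delta$ in a nonempty set $\Delta$ acts as a map $x\mapsto x\oplus\delta$ from $\mathcal X$ to $\mathcal W$. The problem is *additive* if $\mathcal X\subset\mathcal W=\mathbb R^p$, $\Delta$ is a norm ball and $\oplus$ is addition. The model class is $\mathcal H\subset\{0,1\}^{\mathcal W}$.

A predictor is a function $f:\mathcal W\to[0,1]$. It answers 1 at $w$ with probability $f(w)$, using a fresh coin for each query. For $z=(x,y)$ drawn from a distribution $P$ on $\mathcal X\times\{0,1\}$, set

$$\ell(f,\delta,z)=|f(x\oplus\delta)-y|,\qquad L(f,\delta)=\mathbb E_P\,\ell(f,\delta,z).$$

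Both are affine in $f$. The universal risk and the benchmark are

$$R(f)=\sup_{\delta\in\Delta}L(f,\delta),\qquad \mathrm{OPT}=\inf_{h\in\mathcal H}R(h).$$

The adversary thus chooses $\delta$ after seeing the trained predictor. Note that $|R(f)-R(f')|\le\|f-f'\|_\infty$.

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample. For a tuple $I$ of distinct indices, $L_I(f,\delta)$ is the average of $\ell(f,\delta,z_i)$ over $i\in I$. A mini-batch $I$ of size $B$ is cut into consecutive heaps $I_1,\dots,I_{B/s}$ of size $s$. Its shared loss is

$$\widehat R_I(f)=\frac sB\sum_{j=1}^{B/s}\sup_{\delta}L_{I_j}(f,\delta)\ \ge\ \sup_\delta L_I(f,\delta).\tag{2.1}$$

For fixed $f$, the *shared risk* $R_s(f)=\mathbb E\,\widehat R_I(f)$ is the objective of [17].

> **Algorithm 1: Averaged Shared Adversarial Training**
>
> **Input:** sample $S$, batch size $B\le n/2$, sharedness $s$ dividing $B$, learning rate $\eta\in(0,1]$, tolerance $\xi\ge0$, initial predictor $f_0$.
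>
> For $t=1,\dots,T$:
>
> 1. Draw a uniform ordered tuple $I$ of $B$ distinct indices, independently of the past.
> 2. Find $h_I\in\mathcal H$ with $\widehat R_I(h_I)\le\min_{h\in\mathcal H}\widehat R_I(h)+\xi$.
> 3. Set $f_t=f_{t-1}+\eta\,(h_I-f_{t-1})$.

The solver in step 2 is restarted each time, so $h_I$ is a fixed function of the $B$ examples indexed by $I$.

## 3 Continuous-time Approximation

**Assumption 1.** There are integers $d,k\ge1$ such that:

1. $\mathcal H$ has VC dimension at most $d$.
2. For each $h\in\mathcal H$, the class $\{x\mapsto h(x\oplus\delta):\delta\in\Delta\}$ has VC dimension at most $k$.

The first condition lets the learner find a best response to a fixed perturbation from data. The second lets the adversary do the same against a fixed model. For halfspaces under additive perturbations, $k=1$ in every dimension, because the translates of one halfspace are nested.

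Let $d^*\ge1$ bound the VC dimension of the dual class $\{h\mapsto h(w):w\in\mathcal W\}$. One can always take $d^*<2^{d+1}$ [2].

### 3.1 First Step: One-step Difference

Fix $S$, and let $\mathbb E_I$ average over the mini-batch only. Then

$$\mathbb E[f_t-f_{t-1}\mid S,f_{t-1}]=\eta\,(\bar f-f_{t-1}),\qquad \bar f:=\mathbb E_I\,h_I .$$

To evaluate $\bar f$, draw a second uniform mini-batch $J$ of size $B$, disjoint from $I$. For every $\delta$,

$$L(\bar f,\delta)=\mathbb E_{I}\,L_I(h_I,\delta)+\mathbb E_{I,J}\,(L_J-L_I)(h_I,\delta)+\mathbb E_{I,J}\,(L-L_J)(h_I,\delta).\tag{3.1}$$

The first term is the loss on the examples that produced $h_I$. In the second, the worst $\delta$ depends on $S$ but not on the draw of $(I,J)$, so only uniformity over models is needed. In the third, $h_I$ is independent of the examples in $J$, so only uniformity over perturbations is needed. No term requires both.

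**Lemma 1.** *Under Assumption 1, for every sample $S$,*

$$R(\bar f)\le\mathbb E_{I,J}\Big[\widehat R_I(h_I)+\sup_\delta\,(L-L_J)(h_I,\delta)\Big]+2C_0\sqrt{d/B}.$$

*Moreover, $R(h)\le R_s(h)\le R(h)+2C_0\sqrt{k/s}$ for every $h\in\mathcal H$.*

### 3.2 Second Step: The Continuous-time Dynamic and its Error Bound

The dynamic with the same drift is

$$\frac{dF_\tau}{d\tau}=\bar f-F_\tau,\quad F_0=f_0,\qquad\text{so that}\qquad F_\tau=\bar f+e^{-\tau}(f_0-\bar f).\tag{3.2}$$

The weak approximation used in [7] compares expectations of one test function at a time. Our adversary sees the realized iterate, so we need a uniform comparison.

**Theorem 1 (Approximation).** *For every $S$, every $t$ and every $\beta\in(0,1)$, with probability at least $1-\beta$ over the mini-batches,*

$$\|f_t-F_{t\eta}\|_\infty\le C\sqrt{\eta\,\big(d^*+\log(1/\beta)\big)}.$$

### 3.3 Third Step: Convergence Analysis

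**Theorem 2 (Convergence).** *Under Assumption 1, for every $P$ and $\beta\in(0,1)$, with probability at least $1-\beta$ over $S$,*

$$R(\bar f)\le \mathrm{OPT}+\xi+C\left(\sqrt{\frac ks}+\sqrt{\frac{d+\log(1/\beta)}{B}}\right).$$

*The same bound without the logarithmic term holds for $\mathbb E R(\bar f)$. Furthermore, $R(F_\tau)\le R(\bar f)+e^{-\tau}$ for all $\tau\ge0$.*

**Corollary 1.** *Let $\alpha,\beta\in(0,1)$ and $\xi\le\alpha/4$. Take*

$$s=B=\frac n2=\left\lceil C\,\frac{d+k+\log(2/\beta)}{\alpha^2}\right\rceil,\qquad \eta=\frac{c\,\alpha^2}{d^*+\log(2/\beta)},\qquad T\ge\frac{\log(4/\alpha)}{\eta}.$$

*With probability at least $1-\beta$, $R(f_T)\le\mathrm{OPT}+\alpha$. On the same event, the majority vote $\mathbf 1\{f_T\ge1/2\}$ has universal risk at most $2(\mathrm{OPT}+\alpha)$.*

Indeed, apply both theorems with $\beta/2$. The optimization, statistical, transient and discretization errors are each at most $\alpha/4$. Wherever the majority vote errs, $f_T$ has loss at least $1/2$.

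**Remark 1.** The proof of Theorem 2 applies to any loss $\ell(h,\delta,z)\in[0,1]$, with $\bar f$ read as a mixture of models. The VC terms are then replaced by the worst-case Rademacher complexities of the classes obtained by fixing $\delta$ and by fixing $h$.

## 4 Comparison Between Averaged Shared Training and Other Learners

### 4.1 Sample Size, Sharedness and Batch Size

**Theorem 3 (Sharpness).** *Fix $d,k\ge1$. Each statement below holds for some $(\mathcal H,\Delta)$ satisfying Assumption 1.*

*(a) Given $n$, every learner that maps $n$ examples to a predictor $\hat f$ has, for some $P$,*

$$\mathbb E R(\hat f)-\mathrm{OPT}\ge c\min\{1,\sqrt{(d+k)/n}\}.$$

*(b) Given $s$, for some $P$ the minimizer of $R_s$ over the convex hull of $\mathcal H$ has excess universal risk at least $\frac18\min\{1,\sqrt{k/s}\}$. Here the problem is additive and $|\mathcal H|=2$.*

*(c) Given $s$, $B$ and $n\ge2B$, Algorithm 1 with $\xi=0$ has, for some $P$,*

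$$\mathbb E R(\bar f)-\mathrm{OPT}\ge c\min\{1,\sqrt{k/s}+\sqrt{d/B}\}.$$

Part (b) concerns the population objective, so more data cannot make up for insufficient sharedness.

### 4.2 The Role of Averaging

**Theorem 4 (Few models fail).** *Let $d,n\ge1$, $\rho\in(0,1)$ and $N=2^{d-1}$. There is an additive problem satisfying Assumption 1 with $k=1$ and $d^*=N$ that has the following property. For every learner that maps $n$ examples to a convex combination $\hat f$ of at most $N$ members of $\mathcal H$, some $P$ has*

$$\mathrm{OPT}=0\qquad\text{and}\qquad\mathbb E R(\hat f)\ge1-\rho.$$

With $d=1$, this covers every form of adversarial training that returns one model from $\mathcal H$, whatever its sharedness.

It also explains why Algorithm 1 must run close to its continuous-time limit. For $t\ge N$, the last $N$ models carry weight $1-(1-\eta)^N$ in $f_t$. Since losses are affine and nonnegative, some $P$ with $\mathrm{OPT}=0$ has

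$$\mathbb E R(f_t)\ge(1-\rho)\big(1-(1-\eta)^N\big).$$

Small risk therefore requires $\eta=O(1/d^*)$, which matches the dependence on $d^*$ in Corollary 1.

### 4.3 The Role of Randomized Prediction

The benchmark $\mathrm{OPT}$ involves only deterministic classifiers. Even so, deterministic predictors cannot compete with it.

**Theorem 5 (The factor 2 is optimal).** *Let $r\ge2$ and $n\ge1$ be integers, and let $\rho\in(0,1)$. There is a problem satisfying Assumption 1 with $d,k\le C\log r$ that has the following property. For every learner that maps $n$ examples to an arbitrary function $\hat h:\mathcal W\to\{0,1\}$, some $P$ has*

$$\mathrm{OPT}\le\frac13\cdot\frac r{2r-1}\qquad\text{and}\qquad\mathbb E R(\hat h)\ge\frac{1-\rho}3.$$

The learners in Theorems 3–5 may use internal randomness during training.

## 5 From Universal Perturbations to Transformation-Invariant Learning

The model of [15] is the case $\mathcal X=\mathcal W$. Our lower bounds transfer to it: pass to the disjoint union of $\mathcal X$ and $\mathcal W$, let perturbations fix $\mathcal W$, and let classifiers vanish on $\mathcal X$. This changes neither $d$ nor $k$.

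The bound of [15] involves

$$D=\mathrm{VC}\{x\mapsto h(x\oplus\delta):h\in\mathcal H,\ \delta\in\Delta\}.$$

The proof of Theorem 2 uses only the subclasses in which $h$ or $\delta$ is fixed. With $s=B=\lfloor n/2\rfloor$, it therefore always recovers the rate $\sqrt{D/n}$. The improvement can be arbitrarily large, since the problems in Theorem 4 with $d=k=1$ have $D\ge n$.

Improper learning thus removes the dependence on $D$. By Theorem 3(a), it cannot also remove $k$. The guarantees available from $d$ and $k$ alone are as follows.

| Output of the learner | Best possible guarantee on expected universal risk |
|---|---|
| Mixture of at most $2^{d-1}$ members of $\mathcal H$ | None: the risk can be near 1 when $\mathrm{OPT}=0$ |
| Arbitrary deterministic classifier | $2\,\mathrm{OPT}+\alpha$, and no absolute factor below 2 |
| Randomized predictor | $\mathrm{OPT}+\alpha$, with $n=\Theta((d+k)/\alpha^2)$ for small $\alpha$ |

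## 6 Proofs of Key Results

We use three standard facts.

**(F1)** Let $\mathcal G$ be a class of $\{0,1\}$-valued functions of VC dimension at most $v$, where $v\ge1$. For all points $z_1,\dots,z_m$ and all $a\in\mathbb R^m$,

$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\varepsilon_ia_ig(z_i)\Big|\le C_0\sqrt v\,\|a\|_2.$$

This is Dudley's entropy bound combined with Haussler's covering bound, applied to the probability measure with weights proportional to $a_i^2$ [20, Corollary 2.2.8 and Theorem 2.6.4]. By symmetrization, for i.i.d. $Z_i$,

$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_ia_i\big(g(Z_i)-\mathbb Eg(Z_1)\big)\Big|\le2C_0\sqrt v\,\|a\|_2.$$

Passing from classifiers to their zero-one losses does not increase the VC dimension.

**(F2)** Let $V$ be a function of independent variables that changes by at most $c_i$ when the $i$-th variable changes. Then $\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{\lambda^2\sum c_i^2/8}$ for all $\lambda$, and $\operatorname{Var}V\le\frac14\sum c_i^2$ [12, 4].

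**(F3)** For the class of all classifiers on $d$ points, with no perturbation, every possibly randomized learner with $m$ examples has expected excess error at least $c\min\{1,\sqrt{d/m}\}$ for some distribution [1, Chapter 5]. This covers $[0,1]$-valued predictors, since rounding them at random preserves expected error.

### Proof of Lemma 1

Fix $S$ and $\delta$. By (2.1), the first term of (3.1) is at most $\mathbb E_I\widehat R_I(h_I)$. The third is at most $\mathbb E_{I,J}\sup_{\delta'}(L-L_J)(h_I,\delta')$.

For the second, write $I=(i_1,\dots,i_B)$ and $J=(j_1,\dots,j_B)$. Swapping $i_m$ with $j_m$ preserves the law of $(I,J)$. Hence, by (F1),

$$\mathbb E_{I,J}\sup_{h}(L_J-L_I)(h,\delta)=\mathbb E_{I,J,\varepsilon}\sup_h\frac1B\sum_{m=1}^B\varepsilon_m\big(\ell(h,\delta,z_{j_m})-\ell(h,\delta,z_{i_m})\big)\le2C_0\sqrt{\frac dB}.$$

None of the three bounds depends on $\delta$. Taking the supremum in (3.1) proves the first claim.

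For the second claim, $R(h)\le R_s(h)$ because an expected supremum dominates the supremum of expectations. Also,

$$R_s(h)-R(h)\le\mathbb E\sup_\delta\,(L_{I_1}-L)(h,\delta)\le2C_0\sqrt{k/s}$$

by (F1) and Assumption 1.2. ∎

### Proof of Theorem 1

Let $h^{(j)}$ be the model found at step $j$. Given $S$, these models are i.i.d. with mean $\bar f$. Put $a_j=\eta(1-\eta)^{t-j}$. Unrolling the update gives

$$f_t-F_{t\eta}=\big((1-\eta)^t-e^{-t\eta}\big)(f_0-\bar f)+\sum_{j=1}^ta_j\,(h^{(j)}-\bar f).$$

Since $0\le e^{-\eta}-(1-\eta)\le\eta^2/2$, the first term has supremum norm at most $te^{-(t-1)\eta}\eta^2/2\le\eta/2$.

Let $V$ be the supremum norm of the second term. We have $\|a\|_2^2\le\eta/(2-\eta)\le\eta$. Applying (F1) to the dual class gives $\mathbb EV\le2C_0\sqrt{\eta d^*}$. Changing $h^{(j)}$ changes $V$ by at most $a_j$. By (F2) and Chernoff's bound, $V\le\mathbb EV+\sqrt{\eta\log(1/\beta)/2}$ with probability at least $1-\beta$. ∎

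### Proof of Theorem 2

Fix $h^*\in\mathcal H$ with $R(h^*)\le\mathrm{OPT}+1/B$. Define

$$V_{I,J}=\widehat R_I(h^*)+\sup_\delta\,(L-L_J)(h_I,\delta),\qquad\bar V=\mathbb E_{I,J}V_{I,J}.$$

Lemma 1 and the definition of $h_I$ give

$$R(\bar f)\le\bar V+\xi+2C_0\sqrt{d/B}.\tag{6.1}$$

Now fix the tuples $I,J$ and let the sample be random. Conditionally on the examples in $I$, the model $h_I$ is fixed and the examples in $J$ are i.i.d. The second summand of $V_{I,J}$ then has mean at most $2C_0\sqrt{k/B}$ by (F1). It changes by at most $1/B$ when one example in $J$ changes.

The first summand depends only on the examples in $I$. It has mean $R_s(h^*)$, and it also changes by at most $1/B$ when one example changes.

Put $\mu=R_s(h^*)+2C_0\sqrt{k/B}$. Then $\mathbb E\bar V\le\mu$. Applying (F2) first conditionally, and then to the examples in $I$, gives

$$\mathbb E\,e^{\lambda V_{I,J}}\le e^{\lambda\mu+\lambda^2/(4B)},\qquad\lambda\ge0.$$

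By Jensen's inequality, $\bar V$ satisfies the same bound, as in Hoeffding's treatment of U-statistics [8]. Hence $\mathbb P(\bar V>\mu+u)\le e^{-Bu^2}$ for $u>0$.

By Lemma 1 and $s\le B$, we have $\mu\le\mathrm{OPT}+1/B+4C_0\sqrt{k/s}$. Substituting into (6.1) proves both bounds on $R(\bar f)$. The bound on $R(F_\tau)$ follows from (3.2). ∎

### Two tools for the lower bounds

*Additive realization.* Any finite table of losses $\ell(h,\delta,z)\in\{0,1\}$ arises from an additive problem. Take $\mathcal W=\mathbb R$. Place the $i$-th example at $x=3i$ with label 0, and let $\mathcal X$ consist of these points. Cut $\Delta=[-1,1]$ into one interval for each perturbation in the table. Define $h(3i+\delta)$ to be the corresponding entry, and set $h=0$ elsewhere.

*Hidden support.* Given $n,r,\rho$, set $u=\lceil2n/\rho\rceil$ and $m=n+\lceil2ru/\rho\rceil$. Let $\mathcal U$ be the family of $u$-element subsets of $[m]$.

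**Lemma 2.** *Let $U$ be uniform on $\mathcal U$. Suppose $V\subset[m]$ has at most $ru$ elements, and is computed from $n$ i.i.d. uniform points of $U$ together with independent randomness. Then $\mathbb E|U\cap V|\le\rho u$.*

*Proof.* Let $O$ be the set of observed points. Given the observations, $U\setminus O$ is a uniform subset of $[m]\setminus O$ of size $u-|O|$. Each unobserved point thus lies in $U$ with probability at most $u/(m-n)$. Therefore $\mathbb E|U\cap V|\le n+ru^2/(m-n)\le\rho u$. ∎

### Proof of Theorem 3

**(a)** If $d\ge k$, use (F3). It remains to prove the lower bound $c\min\{1,\sqrt{k/n}\}$.

Let $M=2^k$, $\mathcal W=\{0,1\}^2$, $\mathcal X=\mathcal W^M$ and $\Delta=[M]$. Write $x_j=(a_j,b_j)$ and set $x\oplus j=x_j$. Let $\mathcal H=\{h_+,h_-\}$, where

$$h_\pm(0,b)=b,\qquad h_+(1,b)=b,\qquad h_-(1,b)=1-b.$$

Assumption 1 holds because $|\mathcal H|=2$ and $|\Delta|=2^k$.

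Under $P_0$, the label $y$ is uniform, and the pairs $(a_j,\mathbf 1\{b_j=y\})$ are i.i.d. and independent of $y$. Each $a_j$ is uniform. The event $b_j=y$ has probability $3/4$ given $a_j=0$, and $1/2$ given $a_j=1$.

Put $\gamma=\min\{1/4,\sqrt{k/(20n)}\}$. For $j\in[M]$ and $\sigma=\pm1$, obtain $P_{j,\sigma}$ by changing these two probabilities, in coordinate $j$ only, to $3/4-\gamma$ and $1/2+\sigma\gamma$.

Under $P_{j,\sigma}$, we have $L(h_\sigma,i)=3/8$ for every $i$, so $\mathrm{OPT}\le3/8$. For any predictor $f$, let $t_a=f(a,1)-f(a,0)\in[-1,1]$. Then

$$R(f)\ge L(f,j)=\frac12-\frac12\Big(\frac14-\gamma\Big)t_0-\frac{\sigma\gamma}2t_1\ge\frac38+\frac\gamma2(1-\sigma t_1).\tag{6.2}$$

We show that the learner cannot determine $\sigma$. Write $dP_{j,\sigma}/dP_0=1+g_j$. Under $P_0$, the $g_j$ are independent and centered, with

$$\mathbb Eg_j^2=\tfrac12\cdot\tfrac{16}3\gamma^2+\tfrac12\cdot4\gamma^2\le5\gamma^2.$$

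The mixture $Q_\sigma=M^{-1}\sum_jP_{j,\sigma}^n$ therefore satisfies

$$\chi^2(Q_\sigma\,\|\,P_0^n)=\frac{(1+\mathbb Eg_1^2)^n-1}{M}\le\frac{e^{k/4}-1}{2^k}\le\frac k4\Big(\frac{e^{1/4}}2\Big)^k\le\frac14.$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the triangle inequality gives $\mathrm{TV}(Q_+,Q_-)\le1/2$. For uniform $(j,\sigma)$, the learner's output thus has $\mathbb E[\sigma t_1]\le1/2$. By (6.2), its expected excess risk is at least $\gamma/4$ for some $(j,\sigma)$.

**(b)** We give a table and realize it additively. An example is $z=(a,b,e)$ with independent coordinates, where $a$ is uniform on $[k]$ and $b$ is a fair bit. For $\delta\in\{0,1\}^k$, let

$$\ell(h_1,\delta,z)=\mathbf 1\{\delta_a=b\},\qquad\ell(h_2,\delta,z)=e.$$

Assumption 1 holds, and $L(h_1,\delta)=1/2$ for every $\delta$. Let $g=R_s(h_1)-1/2$, and let $e$ be Bernoulli with mean $(1+g)/2$.

Maximizing over each coordinate of $\delta$ separately gives

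$$g=\frac k{2s}\,\mathbb E|\zeta|,\qquad\zeta=\sum_{i=1}^s\mathbf 1\{a_i=1\}(2b_i-1).$$

With $\lambda=s/k$, we have $\mathbb E\zeta^2=\lambda$ and $\mathbb E\zeta^4\le\lambda+3\lambda^2$. Hölder's inequality gives $\mathbb E|\zeta|\ge(\mathbb E\zeta^2)^{3/2}/(\mathbb E\zeta^4)^{1/2}$. Hence

$$g\ge\frac1{2\sqrt{1+3\lambda}}\ge\frac14\min\{1,\sqrt{k/s}\}.\tag{6.3}$$

For $f=(1-p)h_1+ph_2$,

$$R(f)=\frac12+\frac{pg}2,\qquad R_s(f)=\frac12+g-\frac{pg}2.$$

The shared risk is minimized only at $p=1$, where the excess universal risk is $g/2$.

**(c)** With no perturbation, $\mathbb ER(\bar f)$ equals the expected error of a learner that sees $B$ examples. So (F3) gives the term $\sqrt{d/B}$.

For the other term, use the problem in (b), and let $X=\widehat R_I(h_1)-\widehat R_I(h_2)$ for a fixed $I$. Then $\mathbb EX=g/2$. By (F2) and (6.3), $\operatorname{Var}X\le1/B\le1/s\le16g^2$. The Cauchy–Schwarz inequality yields

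$$\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac1{65}.$$

When $X>0$, an exact solver returns $h_2$. The expected weight of $h_2$ in $\bar f$ is thus at least $1/65$, and the expected excess risk is at least $g/130$. Choosing the worse of the two problems proves (c). ∎

### Proof of Theorem 4

Take $u,m,\mathcal U$ as in Lemma 2, with $r=N$. The examples are the points $x\in[m]$. There is one model $h_U$ for each $U\in\mathcal U$. A perturbation is a subfamily $\delta\subset\mathcal U$ with $|\delta|\le N$. Realize additively the table

$$\ell(h_U,\delta,x)=\mathbf 1\{U\in\delta\text{ and }x\notin U\}.$$

For fixed $U$, only two functions of $x$ occur as $\delta$ varies, so we may take $k=1$. Every point of $\mathcal W$ is labeled 1 by at most $N$ models, so we may take $d^*=N$. Each point of a shattered set of size $v$ is labeled 1 by at least $2^{v-1}$ models, so $v\le d$. The functions $\mathbf 1\{x\notin U\}$ shatter any $u$ points, since $m\ge2u$. This gives the bound $D\ge n$ used in Section 5.

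Let $P_U$ be uniform on $U$. Then $R(h_U)=0$. Suppose the learner combines $h_{U_1},\dots,h_{U_N}$, with repetitions allowed. Put $V=\bigcup_jU_j$ and $\delta=\{U_1,\dots,U_N\}$. Under this perturbation, all the chosen models err at every $x\notin V$. Hence

$$R(\hat f)\ge1-|U\cap V|/u.$$

Averaging over $U$ and applying Lemma 2 completes the proof. ∎

### Proof of Theorem 5

The construction uses two kinds of perturbation. The first forces a deterministic predictor to commit to a few candidate supports. The second exploits that commitment.

*Models.* Take $u,m,\mathcal U$ as in Lemma 2, and order $\mathcal U$ linearly. Let $\mathcal W$ consist of the subsets of $\mathcal U$ that are unions of at most $r$ intervals. It contains $\emptyset$, $\mathcal U$ and every subset with at most $r$ elements. Define $h_U(A)=\mathbf 1\{U\in A\}$ for $U\in\mathcal U$ and $A\in\mathcal W$.

Given $v$ points of $\mathcal W$, the pattern of $h_U$ on them changes at most $2rv$ times as $U$ runs through $\mathcal U$. Shattering requires $2^v\le2rv+1$, so $d\le C\log r$.

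*Distributions.* The clean inputs are $[m]\cup\{o,e_0,e_1,\dots,e_r\}$. With $\omega=1/(3(2r-1))$, define $P_U$ as follows.

| Input | Label | Mass |
|---|---|---|
| uniform on $U$ | 0 | $1/3$ in total |
| $e_0$ | 1 | $1/3$ |
| $o$ | 0 | $(r-1)\omega$ |
| each of $e_1,\dots,e_r$ | 1 | $\omega$ |

*Perturbations.* Every perturbation sends $e_0$ to $\mathcal U$.

- **Type I.** Choose $A\in\mathcal W$ and distinct $U_1,\dots,U_r\in A$ such that each $A\setminus\{U_i\}$ lies in $\mathcal W$. Send $o$ to $A$, send $e_i$ to $A\setminus\{U_i\}$ for $i\in[r]$, and send all of $[m]$ to $\emptyset$.
- **Type II.** Choose $A\subset\mathcal U$ with $|A|<r$. Send $x\in[m]$ to $\{U'\in A:x\notin U'\}$, send $o$ to $\emptyset$, and send every $e_i$ to $\mathcal U$.

Fix $U$. Under type I, the function $x\mapsto h_U(x\oplus\delta)$ is determined by which of $r+2$ cases holds: $U\notin A$, $U=U_i$ for one of the $r$ indices, or $U$ is another member of $A$. Under type II, it is determined by whether $U\in A$. At most $r+4$ functions occur, so $k\le\log_2(r+4)$.

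*The benchmark.* Consider $h_U$ under $P_U$. Type II causes no errors. Under type I with $U\notin A$, it errs exactly on $e_1,\dots,e_r$. Under type I with $U\in A$, it errs on $o$ and on at most one $e_i$. In all cases its error is at most $r\omega$, which is the stated bound on $\mathrm{OPT}$.

*Deterministic predictors.* Let $\hat h:\mathcal W\to\{0,1\}$. If $\hat h(\mathcal U)=0$, it errs on $e_0$, and $R(\hat h)\ge1/3$. Otherwise choose, by a fixed rule, an inclusion-minimal $A\in\mathcal W$ with $\hat h(A)=1$.

Suppose $|A|\ge r$. Then $A$ has $r$ distinct members $U_i$ with $A\setminus\{U_i\}\in\mathcal W$. If $A$ has exactly $r$ maximal intervals, take their left endpoints. If it has fewer, take any $r$ members, since deleting one member adds at most one interval. By minimality, $\hat h(A\setminus\{U_i\})=0$ for all $i$. Under the corresponding type I perturbation, $\hat h$ errs on $o$ and on all of $e_1,\dots,e_r$. Hence $R(\hat h)\ge(2r-1)\omega=1/3$.

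Suppose instead that $|A|<r$, and let $V=\bigcup_{U'\in A}U'$. The type II perturbation given by $A$ sends every $x\in[m]\setminus V$ to $A$, where $\hat h$ predicts 1. Hence

$$R(\hat h)\ge\frac13\Big(1-\frac{|U\cap V|}u\Big).$$

With $V=\emptyset$ in the two earlier cases, this inequality always holds. The set $V$ is computed from the learner's output and has at most $ru$ elements. A sample from $P_U$ can be generated from $n$ uniform points of $U$ and independent randomness, so Lemma 2 applies. It gives $\mathbb ER(\hat h)\ge(1-\rho)/3$ on average over $U$, and hence for some $U$. ∎
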